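# A short proof of the limit theorems for composite quantile regression in partially functional linear models

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62G05, 62G20

**Keywords:** Partially functional linear model; Composite quantile regression; Functional principal components; Oracle property

**Abstract.** Du, Xu, and Cao (2018) state a convergence rate for the slope function, and a normal limit for the scalar coefficients, in composite quantile regression on functional principal components. We give a short, self-contained proof based on one projection identity and one elementary union bound. The rate is proved under their eigenvalue spacing, smoothness and design conditions, with finite fourth moments of the covariates and no moment condition on the individual scores. For the normal limit we add two conditions. The error density is continuous at the fitted quantiles, and either the eigenvalues obey the usual upper bound or the regression of the scalar covariates on the curve is smooth. Counterexamples show that the published normality statement is false if either condition is left out. The oracle property of the adaptive LASSO estimator follows under the same conditions and the original tuning of the penalty.

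## 1. Introduction

Many regression problems have a curve and several scalar measurements among their predictors. A common approach replaces the curve by its leading empirical principal component scores. For the functional linear model, Hall and Horowitz (2007) showed that this gives the minimax rate for the slope function. Shin (2009) added scalar covariates and studied least squares estimation in the resulting partially functional linear model. Wahl (2018) analysed principal component regression through spectral projections, and Yan and Yao (2026) treated discretely observed curves.

Quantile methods remain useful when the errors have heavy tails. Kato (2012) obtained optimal rates for functional linear quantile regression, using conditional maximal inequalities and moment conditions on the scores. Lu, Du, and Sun (2014) and Tang and Kong (2017) considered quantile models with both functional and scalar predictors. Du, Xu, and Cao (2018), hereafter DXC, used the composite quantile regression (CQR) loss of Zou and Yuan (2008), and Cao and Sun (2021) studied a weighted version.

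The main theorem of DXC gives the rate for the slope and a normal limit for the scalar coefficients. Their second theorem adds variable selection by the adaptive LASSO of Zou (2006). Their proof draws on several other arguments. It takes the truncation bound from a proof in Lu et al. (2014) and uses sharp error bounds for individual eigenfunctions. For the two approximations that yield normality, it refers to Wei and He (2006) and Wang, Kai, and Li (2009).

The proof given here needs none of these. It rests on three observations, in which $m$ is the number of components.

1. The estimator can be compared with the projection of the true slope onto the *empirical* principal subspace. One operator identity controls this projection, so individual eigenfunctions need not be estimated.
2. The assumptions make $m$ polynomially smaller than $n^{1/4}$, and the target error polynomially smaller than $n^{-1/4}$. A union bound over a single net therefore suffices, without chaining or standardization of the design.
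3. Normality follows from the fact that a step of order $1/n$ from the minimizer cannot lower the loss. This avoids subgradient equations, the counting of zero residuals, and a preliminary proof of root-$n$ consistency.

The individual devices are known. The operator identity is the one behind the theorem of Davis and Kahan (1970), and the comparison with the empirical projection appears for least squares in Wahl (2018). We use the identity of Knight (1998) and localization by convexity as in Pollard (1991). Covering arguments in growing dimension and residualized covariates are standard in this area; see He and Shi (1996) and He and Shao (2000). Our contribution is their combination into a complete elementary proof, together with a correction: the normality statement of DXC is false as printed and needs two further conditions.

Section 2 gives the model, the conditions and the theorems. Section 3 shows that neither further condition can be dropped, and Section 4 concludes. The proofs are in the Appendix.

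## 2. Estimation and variable selection

### 2.1. Partially functional linear regression model

Let $(X_i,Z_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Z,Y)$, where

$$Y=\langle\beta_0,X\rangle+Z^T\theta_0+\varepsilon. \tag{1}$$

Here $X$ is a centred random element of $L^2[0,1]$, $Z\in\mathbb R^p$ with $p$ fixed, and $\varepsilon$ is independent of $(X,Z)$, with distribution function $F$ and density $f$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for Hilbert space and operator norms.

The covariance operator $K=E(X\otimes X)$ has eigenvalues $\lambda_1>\lambda_2>\dots>0$ and an orthonormal basis of eigenfunctions $\phi_j$. The ordered eigenvalues and the eigenfunctions of $\hat K=n^{-1}\sum_iX_i\otimes X_i$ are $\hat\lambda_j$ and $\hat\phi_j$.

### 2.2. Estimation by composite quantiles

Fix $0<\tau_1<\dots<\tau_M<1$. Put $\alpha_{0k}=F^{-1}(\tau_k)$ and $\rho_\tau(s)=s(\tau-\mathbf 1\{s<0\})$. The CQR estimator $(\hat\alpha,\hat\theta,\hat\beta)$ is any minimizer of

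$$\sum_{i=1}^n\sum_{k=1}^M\rho_{\tau_k}\big(Y_i-\alpha_k-Z_i^T\theta-\langle\beta,X_i\rangle\big) \tag{2}$$

over $\alpha\in\mathbb R^M$, $\theta\in\mathbb R^p$ and $\beta\in\operatorname{span}(\hat\phi_1,\dots,\hat\phi_m)$. The letters $c$ and $C$ denote generic positive constants. We use the following conditions.

**C1:** $E\|X\|^4<\infty$.

**C2:** For some $a>1$ and $b>a/2+1$, and all $j$, we have $\lambda_j-\lambda_{j+1}\ge cj^{-a-1}$ and $|\langle\beta_0,\phi_j\rangle|\le Cj^{-b}$.

**C3:** $E|Z|^4<\infty$, and $E(Z\mid X)=\langle g,X\rangle$ for some $g\in(L^2[0,1])^p$.

**C4:** With $\eta=Z-E(Z\mid X)$, the matrix $\Sigma=E(\eta\eta^T)$ is positive definite.

**C5:** For each $k$, the derivative $f_k=F'(\alpha_{0k})$ exists and is positive.

Two more conditions are used only for the normal limits.

**C6:** The density $f$ is continuous at each $\alpha_{0k}$.

**C7:** Either $\lambda_j\le Cj^{-a}$ for all $j$, or $|\langle g,\phi_j\rangle|\le Cj^{-b}$ for all $j$.

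**Remark 1.** Conditions C1–C5 are those of DXC without their fourth moment condition on the scores. Two points of reading should be recorded.

First, DXC call $Z$ "bounded in probability". Their Remark 1 treats this as a boundedness assumption that could be relaxed to a fourth moment, and we use the relaxed form. The identity $\eta=Z-E(Z\mid X)$ is part of their C5.

Second, the integrand in their C5 lacks a factor $\sqrt n$, without which the left side is zero. With that factor restored, their condition gives

$$\int_0^x\sqrt n\,\{F(\alpha_{0k}+s/\sqrt n)-\tau_k\}\,ds\to f(\alpha_{0k})x^2/2\qquad\text{for all }x.$$

These functions of $x$ are convex, so their derivatives converge. Since $F$ is monotone and DXC assume $f>0$, our C5 follows.

Put $\bar f=\sum_kf_k$ and $\varpi=\bar f^{-2}\sum_{k,l}\{\min(\tau_k,\tau_l)-\tau_k\tau_l\}$.

**Theorem 1.** *Let $m\asymp n^{1/(a+2b)}$ and assume C1–C5.*

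*(i) $\|\hat\beta-\beta_0\|^2=O_p(n^{-(2b-1)/(a+2b)})$.*

*(ii) If C6 and C7 also hold, then $\sqrt n(\hat\theta-\theta_0)\to N(0,\varpi\Sigma^{-1})$ in distribution.*

**Remark 2.** DXC do not list C6 or C7, but their proof uses properties of both kinds. It expands the density about each quantile with a Lipschitz-type remainder. It also takes the squared truncation error to be $O_p(m/n)$, which is the order obtained when $\lambda_j\le Cj^{-a}$. That eigenvalue bound is explicit in Assumption (A3) of Kato (2012). When it holds, Theorem 1 requires no smoothness of $g$.

### 2.3. Variable selection by composite quantiles

Let $(\tilde\alpha,\tilde\theta,\tilde\beta)$ minimize the sum of (2) and the penalty $\varrho\sum_j|\theta_j|/\hat\theta_j^2$. If $\hat\theta_j=0$, the corresponding term is read as the constraint $\theta_j=0$. Put $I=\{j:\theta_{0j}\ne0\}$ and $\Sigma_I=E(\eta_I\eta_I^T)$.

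**Theorem 2.** *Let $m\asymp n^{1/(a+2b)}$, $\varrho/\sqrt n\to0$ and $\varrho/m^{a+1}\to\infty$, and assume C1–C5.*

*(i) $\|\tilde\beta-\beta_0\|^2=O_p(n^{-(2b-1)/(a+2b)})$.*

*(ii) $\Pr(\{j:\tilde\theta_j\neq0\}=I)\to1$.*

*(iii) If C6 and C7 also hold, then $\sqrt n(\tilde\theta_I-\theta_{0I})\to N(0,\varpi\Sigma_I^{-1})$ in distribution.*

DXC define the matrix in (iii) from the inactive coordinates. We take this to be a misprint, since the dimensions need not agree.

## 3. Counterexamples

**Proposition 1.** *There are two models with $M=p=1$, bounded $\|X\|$ and $Z$, $E\langle X,\phi_j\rangle^4=\lambda_j^2$, and $F'=f$ everywhere positive and bounded, which satisfy C1–C5 and have $\varpi\Sigma^{-1}=1/4$. With $m=\lfloor n^{1/(a+2b)}\rfloor$, they behave as follows along a subsequence of $n$.*

*(a) In the first, C6 holds and $\sqrt n(\hat\theta-\theta_0)\to\infty$ in probability.*

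*(b) In the second, C7 holds and $\sqrt n(\hat\theta-\theta_0)\to N(0,1/16)$ in distribution.*

Both models satisfy the conditions of DXC, read as in Remark 1, including the condition on the scores. In the first, an omitted component is correlated with $Z$ and biases $\hat\theta$. In the second, an omitted component shifts the fit to points where the error density is twice its value at the median.

## 4. Conclusion

Under C1–C5, one projection identity, one union bound and convexity give the rate of the CQR slope estimator. With the original tuning, they also give consistent variable selection. A second use of the same union bound gives the normal limits under C6 and C7. Neither of these two conditions can be deleted, although we do not claim that they are the weakest possible.

## Appendix. Proofs of theorems

We write "w.h.p." for "with probability tending to one". Put

$$\delta=m^{1/2-b},\qquad R=(n\lambda_m)^{1/2}\delta,\qquad T_i=1+|Z_i|+\|X_i\|.$$

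Thus $\delta^2$ has the order claimed in Theorem 1(i). Summing the gaps in C2 gives $\lambda_j\ge\lambda_j-\lambda_{2j}\ge cj^{-a}$. Since $n\asymp m^{a+2b}$, $a>1$ and $b>a/2+1$, there is an $\epsilon>0$ such that

$$m^{a+1}n^{-1/2}+mn^{-1/4}+\delta n^{1/4}=O(n^{-\epsilon}),\qquad cm\le R^2\le Cm^{a+1}. \tag{3}$$

Also $\max_iT_i\le n^{1/4}$ w.h.p., because $ET_1^4<\infty$.

Let $P$ be the orthogonal projection onto $\operatorname{span}(\hat\phi_1,\dots,\hat\phi_m)$, and $P^\perp$ the complementary projection. We parametrize by the error $v=(v_\alpha,v_\theta,v_\beta)=(\alpha-\alpha_0,\theta-\theta_0,\beta-\beta_0)$. It ranges over the affine space $v^*+V$, where

$$v^*=(0,0,-P^\perp\beta_0),\qquad V=\{v:Pv_\beta=v_\beta\},\qquad d=\dim V=M+p+m.$$

The errors in the fitted values form the vector $t(v)\in\mathbb R^{nM}$ with entries

$$t_{ik}(v)=v_{\alpha k}+Z_i^Tv_\theta+\langle X_i,v_\beta\rangle,\qquad |t_{ik}(v)|\le T_i\|v\|.$$

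**Lemma 1.** *Assume C1–C4 and $m\asymp n^{1/(a+2b)}$.*

*(a) If $h$ is fixed and $|\langle h,\phi_j\rangle|\le Cj^{-b}$ for all $j$, then $\|P^\perp h\|=O_p(\delta)$.*

*(b) W.h.p., $\sum_i\langle X_i,P^\perp h\rangle^2\le n\lambda_m\|P^\perp h\|^2$ for all $h$.*

*(c) W.h.p., $|t(v)|^2\ge cn(|v_\alpha|^2+|v_\theta|^2+\lambda_m\|v_\beta\|^2)$ for all $v\in V$.*

**Proof.** Let $\Delta$ be the Hilbert–Schmidt distance between the sample and population second moment operators of $(1,Z,X)$. Then $E\Delta^2\le ET_1^4/n$, and Weyl's inequality gives $|\hat\lambda_j-\lambda_j|\le\|\hat K-K\|\le\Delta$. By (3), $2\Delta\le\lambda_m-\lambda_{m+1}$ w.h.p. On that event, $\hat K\le\lambda_{m+1}+\Delta\le\lambda_m$ on the range of $P^\perp$, which proves (b).

On the same event, the identity $(\lambda_j-\hat K)P^\perp\phi_j=P^\perp(K-\hat K)\phi_j$ gives

$$\|P^\perp\phi_j\|\le\frac{2\Delta}{\lambda_j-\lambda_{m+1}},\qquad j\le m. \tag{4}$$

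For $j\le m/2$ the denominator is at least $cj^{-a}$. Since $\sum_jj^{a/2-b}<\infty$, part (a) follows from

$$\|P^\perp h\|\le C\Delta\sum_{j\le m/2}j^{a-b}+C\Big(\sum_{j>m/2}j^{-2b}\Big)^{1/2}\le C\Delta m^{a/2}+C\delta=O_p(\delta).$$

For (c), the quadratic form $n^{-1}\sum_it_{ik}(v)^2$ is within $\Delta\|v\|^2$ of its population version. By C3 and C4, the latter is

$$v_{\alpha k}^2+v_\theta^T\Sigma v_\theta+\|K^{1/2}(v_\beta+g^Tv_\theta)\|^2\ge c\big(v_{\alpha k}^2+|v_\theta|^2+\langle Kv_\beta,v_\beta\rangle\big).$$

For $v\in V$ we have $\langle Kv_\beta,v_\beta\rangle\ge(\hat\lambda_m-\Delta)\|v_\beta\|^2\ge(\lambda_m-2\Delta)\|v_\beta\|^2$. Sum over $k$ and use $\Delta=o_p(\lambda_m)$. ∎

**Lemma 2.** *Let $n\ge2$, and let $\xi_1,\dots,\xi_n$ be independent random functions on a ball of radius at most one in $\mathbb R^d$. Suppose that each $\xi_i$ is $n^2$-Lipschitz and $|\xi_i|\le1$. With probability at least $1-2/n$, for all $v$ in the ball,*

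$$\Big|\sum_i\{\xi_i(v)-E\xi_i(v)\}\Big|\le\sum_iE\xi_i(v)^2+Cd\log n,$$

*where $C$ is an absolute constant.*

**Proof.** Fix $v$. Since $e^s\le1+s+s^2$ for $|s|\le1$, we have $Ee^{\pm\xi_i}\le\exp(\pm E\xi_i+E\xi_i^2)$. By Markov's inequality, the left side exceeds $\sum_iE\xi_i^2+x$ with probability at most $2e^{-x}$. By comparing volumes, the ball has an $n^{-3}$-net of $N\le(3n^3)^d$ points. Take $x=\log(nN)$ and a union bound over the net. Moving from $v$ to the nearest net point changes each side by at most 2. ∎

**Proof of Theorem 1.** Define

$$\psi_{ik}=\tau_k-\mathbf 1\{\varepsilon_i\le\alpha_{0k}\},\qquad J_{ik}(s)=\mathbf 1\{\varepsilon_i\le\alpha_{0k}+s\}-\mathbf 1\{\varepsilon_i\le\alpha_{0k}\},\qquad D_{ik}(s)=\int_0^sJ_{ik},$$

and put $H_k=EJ_{ik}$ and $\Lambda_k=ED_{ik}$. By C5 and the boundedness of $F$,

$$EJ_{ik}(s)^2=|H_k(s)|\le C|s|,\qquad 0\le D_{ik}(s)\le|s|,\qquad \Lambda_k(s)=\tfrac12f_ks^2+o(s^2)\ \ (s\to0). \tag{5}$$

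Integrating the derivative of $\rho_\tau$ gives Knight's identity: up to a term free of $v$, the loss (2) is the convex function

$$Q(v)=-\psi^Tt(v)+\sum_{i,k}D_{ik}(t_{ik}(v)).$$

Let $\hat v$ minimize $Q$ over $v^*+V$. We work on the ball

$$\mathcal B=\{v\in v^*+V:\|v\|\le\delta\log n\},$$

which depends only on $X_1,\dots,X_n$. Lemma 1(a,b) gives $\|v^*\|=O_p(\delta)$ and $|t(v^*)|=O_p(R)$. Hence, w.h.p., $v^*\in\mathcal B$ and all $|t_{ik}|$ are at most $\kappa=n^{1/4}\delta\log n$ on $\mathcal B$. By (3), $\kappa\log^4n\to0$.

*Part (i).* Condition on all the covariates and apply Lemma 2 to $\xi_i=(\log n)^2\sum_kD_{ik}(t_{ik})$. W.h.p. these functions are bounded by $M\kappa\log^2n\le1$ and are $Mn^{1/4}\log^2n$-Lipschitz. By (5), $\sum_iE\xi_i^2\le C\kappa(\log n)^4|t(v)|^2\le|t(v)|^2$. So, w.h.p.,

$$\Big|Q(v)+\psi^Tt(v)-\sum_{i,k}\Lambda_k(t_{ik}(v))\Big|\le C\,\frac{|t(v)|^2+m}{\log n}\qquad\text{for all }v\in\mathcal B. \tag{6}$$

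Let $\Pi$ be the orthogonal projection of $\mathbb R^{nM}$ onto $t(V)$. The vector $\psi$ is centred and independent of the covariates, and its covariance matrix has norm at most $M$. Thus $E|\Pi\psi|^2\le Md$.

By (5), the sum in (6) lies between $c|t(v)|^2$ and $C|t(v)|^2$. Also $|\psi^Tt(v-v^*)|\le|\Pi\psi|\,|t(v-v^*)|$. Using (6) at $v$ and at $v^*$, we obtain a constant $c_1>0$ such that, w.h.p., for all $v\in\mathcal B$,

$$Q(v)-Q(v^*)\ge c_1|t(v-v^*)|^2-S,\qquad S=C\big(|t(v^*)|^2+|\Pi\psi|^2+m\big)=O_p(R^2).$$

Consider the ellipsoid $\mathcal E=\{v\in v^*+V:c_1|t(v-v^*)|^2=2S\}$. By Lemma 1(c), $\sup_{\mathcal E}\|v\|=O_p(\delta)$, so $\mathcal E\subset\mathcal B$ w.h.p. Then $Q\ge Q(v^*)+S$ on $\mathcal E$, and convexity puts every minimizer inside $\mathcal E$. Therefore $v=\hat v$ satisfies

$$|t(v)|=O_p(R),\qquad \sqrt n\,|v_\theta|=O_p(R),\qquad\|v\|=O_p(\delta). \tag{7}$$

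This proves (i).

*Part (ii).* Fix $u\in\mathbb R^p$ and take the direction $e=(0,u,-P(g^Tu))\in V$. Then

$$t_{ik}(e)=z_i:=u^T\eta_i+w_i,\qquad w_i=\langle X_i,P^\perp(g^Tu)\rangle,\qquad |z_i|+|\eta_i|\le CT_i.$$

We study the difference quotient

$$G_u(v)=n\{Q(v+e/n)-Q(v)\}=\sum_{i,k}z_i\Big\{-\psi_{ik}+\int_0^1J_{ik}(t_{ik}+sz_i/n)\,ds\Big\}.$$

For fixed $v$, the quantity $h_{ik}=t_{ik}-\eta_i^Tv_\theta$ is a function of $X_i$ alone. Let $E_X$ denote expectation given $X_1,\dots,X_n$. Since $E_X\eta_i=0$, the functions

$$\zeta_i(v)=\sum_k\Big\{z_i\int_0^1(J_{ik}-H_k)(t_{ik}+sz_i/n)\,ds+u^T\eta_i\,H_k(h_{ik})\Big\}$$

are conditionally independent and centred, with $|\zeta_i|\le CT_i$. On $\mathcal B$, every argument of $J_{ik}$ or $H_k$ here is at most $CT_i\delta\log n$ in absolute value. So (5) and $H_k^2\le|H_k|$ give $E_X\zeta_i^2\le C\delta(\log n)E_XT_i^3$.

Apply Lemma 2, given the $X_i$, to $\xi_i=cn^{-1/4}\zeta_i\mathbf 1\{T_i\le n^{1/4}\}$, with $c$ small enough that $|\xi_i|\le1$. These functions are $Cn$-Lipschitz on $\mathcal B$. Indeed, the first term in braces is $n$ times an increment of the 2-Lipschitz function $D_{ik}-\Lambda_k$, and $H_k$ is Lipschitz near zero by C6. Uniformly on $\mathcal B$,

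$$\sum_i|E_X\xi_i|\le\frac Cn\sum_iE_XT_i^4=O_p(1),\qquad \sum_iE_X\xi_i^2=O_p(\sqrt n\,\delta\log n)=o_p(n^{1/4}).$$

The first bound uses $E_X\zeta_i=0$ and $T_i\mathbf 1\{T_i>n^{1/4}\}\le n^{-3/4}T_i^4$. Since $d\log n=o(n^{1/4})$ and the truncation is inactive w.h.p., we get

$$\sup_{\mathcal B}\Big|\sum_i\zeta_i\Big|=o_p(\sqrt n).$$

Now subtract $\sum_i\zeta_i$ from $G_u$. Removing the shifts $sz_i/n$ from $H_k$ costs at most $C\sum_iz_i^2/n=O_p(1)$. The centred sum $\sum_{i,k}w_i\psi_{ik}$ has conditional variance at most $M^2|w|^2$, which is $o_p(n)$ by Lemma 1(b). Put $W=n^{-1/2}\sum_{i,k}\eta_i\psi_{ik}$. Then, uniformly on $\mathcal B$,

$$G_u(v)=-\sqrt n\,u^TW+\sum_{i,k}u^T\eta_i\{H_k(t_{ik})-H_k(h_{ik})\}+\sum_{i,k}w_iH_k(t_{ik})+o_p(\sqrt n). \tag{8}$$

Beyond C1–C5, the derivation of (8) has used only that $F$ is Lipschitz near each $\alpha_{0k}$.

Let $v$ be any random point of $v^*+V$ satisfying (7). By C6, w.h.p., $H_k(t_{ik})-H_k(h_{ik})=\{f_k+o(1)\}\eta_i^Tv_\theta$ uniformly in $i$. By (5), the Cauchy–Schwarz inequality and Lemma 1(b), the last sum in (8) is bounded in absolute value by

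$$C|w|\,|t(v)|=\sqrt n\;O_p\big(\sqrt n\,\lambda_m\delta\,\|P^\perp(g^Tu)\|\big).$$

Under the first alternative of C7, the $O_p$ factor is $O_p(m^{(1-a)/2})$. Under the second, it is $O_p(\sqrt n\,\delta^2)$ by Lemma 1(a). Both are $o_p(1)$. The law of large numbers for $\eta_i\eta_i^T$ now turns (8) into

$$n^{-1/2}G_u(v)=u^T\big(\bar f\,\Sigma\sqrt n\,v_\theta-W\big)+o_p\big(1+\sqrt n\,|v_\theta|\big). \tag{9}$$

At the minimizer, $G_u(\hat v)\ge0$. Taking for $u$ the coordinate vectors and their negatives gives

$$\bar f\,\Sigma\sqrt n\,\hat v_\theta=W+o_p\big(1+\sqrt n\,|\hat v_\theta|\big).$$

By the central limit theorem, $W\to N(0,\varpi\bar f^2\Sigma)$. As $\Sigma$ is invertible, $\sqrt n\,\hat v_\theta$ is $O_p(1)$ and hence equals $(\bar f\Sigma)^{-1}W+o_p(1)$. This proves (ii). ∎

**Proof of Theorem 2.** Put $\omega_j=\varrho/\hat\theta_j^2$. For $j\notin I$, (3) and (7) give $n\hat\theta_j^2=O_p(m^{a+1})$, so $\omega_j/n\to\infty$ in probability. The loss (2) is Lipschitz in $\theta_j$ with constant $M\sum_i|Z_i|=O_p(n)$. Hence, w.h.p., replacing a nonzero $\theta_j$ by zero strictly lowers the penalized loss. We may therefore restrict to the affine subspace on which $v_{\theta j}=0$ for all $j\notin I$. This subspace contains $v^*$.

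For $j\in I$, consistency of $\hat\theta$ gives $\omega_j=o_p(\sqrt n)$. On the subspace, the penalty is thus $o_p(\sqrt n)$-Lipschitz in $v_\theta$. By Lemma 1(c), it changes by $o_p(\sqrt S)$ between $v^*$ and $\mathcal E$, whereas $Q$ increases by at least $S\ge cm$. By convexity, the penalized minimizer $\tilde v$ satisfies (7). This gives (i). It also gives $\tilde\theta_j\ne0$ for $j\in I$ w.h.p., which completes (ii).

If $u$ is supported on $I$, minimality gives $G_u(\tilde v)\ge-o_p(\sqrt n)$. Applying (9) as before yields $\sqrt n(\tilde\theta_I-\theta_{0I})=(\bar f\Sigma_I)^{-1}W_I+o_p(1)$, which proves (iii). ∎

**Proof of Proposition 1.** Take $\tau_1=1/2$, $a=10$ and $b=7$, and drop the index $k$. Let $\sigma_0,\sigma_1,\dots$ be independent symmetric signs, and let $\{\phi_j\}$ be the sine basis. Let $\mathcal L=\{2^{2^l}:l\ge l_0\}$ with $l_0$ large, and set

$$X=\sum_{j\ge1}j^{-1}\sigma_j\phi_j,\qquad\beta_0=\sum_{j\in\mathcal L}j^{-7}\phi_j,\qquad Z=\sigma_0+\langle g,X\rangle.$$

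Let $f_0$ be an even, bounded, continuous, positive density equal to 1 on $[-1/4,1/4]$.

In model (a), take $g=\sum_{j\in\mathcal L}j^{-1}\phi_j$ and $f=f_0$.

In model (b), take $g=0$ and

$$f(s)=f_0(s)+\sum_{j\in\mathcal L}\chi\Big(\frac{|s|-j^{-8}}{\ell_j}\Big),\qquad\ell_j=j^{-8}(\log j)^{-1/4}.$$

Here $\chi$ is even, continuous and supported in $[-5,5]$, with $-1/2\le\chi\le1$, $\chi=1$ on $[-1,1]$ and $\int\chi=0$. For large $l_0$ the summands have disjoint supports in $[-1/4,1/4]\setminus\{0\}$. Since $\ell_j=o(j^{-8})$, we still have $F'(0)=f(0)=1$.

Both models have the regularity stated in the proposition, with $\lambda_j=j^{-2}$ and $\eta=\sigma_0$. In both, $1/2\le f\le2$ near zero, and $H(\pm j^{-8})=\pm j^{-8}$ for $j\in\mathcal L$.

Let $q\to\infty$ in $\mathcal L$, and put $m=q-1$, $n=m^{24}$ and $r=q^{-8}$. Then $\sqrt n\,r\asymp q^4$. Let $P_0$ project onto $\operatorname{span}(\phi_1,\dots,\phi_m)$. As $P$ and $P_0$ have equal rank, (4) gives

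$$\|P-P_0\|_{HS}^2=2\sum_{j\le m}\|P^\perp\phi_j\|^2=O_p(q^{-17}).$$

Hence $t_i^*:=t_i(v^*)=-r\{\sigma_{iq}+O_p(q^{-1/2})\}$ and $H(t_i^*)=t_i^*+O_p(rq^{-1/2})$, uniformly in $i$.

Put $\hat t=t(\hat v)$ and $y=\hat t-t^*$. The vector $t^*$ is orthogonal to $(\langle X_i,\hat\phi_j\rangle)_i$ for each $j\le m$. Since $|E\sigma_qZ|\le q^{-2}$, both $\sum_it_i^*$ and $\sum_it_i^*Z_i$ are $O_p(nrq^{-1/2})$. By Lemma 1(c), $|\hat v_\alpha|+|\hat v_\theta|\le C|y|/\sqrt n$ w.h.p. Together with $|\Pi\psi|=O_p(q^{1/2})$, these facts give

$$\Big|\sum_i\{H(t_i^*)-\psi_i\}y_i\Big|=O_p(\sqrt n\,rq^{-1/2})\,|y|.$$

Since $\Lambda''\ge1/2$ near zero, (6) implies that w.h.p.

$$0\ge Q(\hat v)-Q(v^*)\ge\tfrac14|y|^2-O_p(\sqrt n\,rq^{-1/2})|y|-C\,\frac{|y|^2+nr^2}{\log n}.$$

So $|y|^2=O_p(nr^2/\log n)$, and

$$\hat v_\theta^2+\frac1n\sum_i(\hat t_i+r\sigma_{iq})^2=O_p(r^2/\log n)=o_p(\ell_q^2). \tag{10}$$

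In both models $F$ is Lipschitz, so (8) holds. Take $u=\pm1$ and use $G_u(\hat v)\ge0$. With $w_i$ defined by $u=1$, we obtain

$$\sum_i\eta_i\{H(\hat t_i)-H(\hat t_i-\eta_i\hat v_\theta)\}+\sum_iw_iH(\hat t_i)=\sqrt n\,\{W+o_p(1)\},\qquad W\to N(0,1/4). \tag{11}$$

In model (a), $H(s)=s$ near zero, and $w_i=q^{-2}\{\sigma_{iq}+o_p(1)\}$ uniformly in $i$. By (10), the left side of (11) is $n\hat v_\theta-nrq^{-2}\{1+o_p(1)\}$. Since $\sqrt n\,rq^{-2}\asymp q^2$, we get $\sqrt n\,\hat v_\theta\to\infty$ in probability.

In model (b), $w=0$. By (10), for all but $o_p(n)$ indices, both arguments of $H$ in the first sum lie within $\ell_q$ of $-r\sigma_{iq}$, where $f=2$. Each remaining summand is at most $2|\hat v_\theta|$ in absolute value, w.h.p. Hence $\{2+o_p(1)\}\sqrt n\,\hat v_\theta=W+o_p(1)$, and the limit is $N(0,1/16)$. ∎
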